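# One Cut from a Weaker Disjunction Can Replace Exponentially Many Split Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balas and Qualizza observed that adding terms to a disjunction can improve the cut obtained from it by monoidal strengthening. We show how large the improvement can be, starting from the dichotomy on one binary variable. There are mixed 0-1 programs with $n$ binary variables, one continuous variable and three constraints besides bounds, in which one added term yields a cut that closes the integrality gap. Every exact proof of optimality for them by split cuts and branching on variables has size at least $2^{n/2}/\sqrt n$. With $O(\sqrt n)$ constraints and added terms, the bound becomes $2^{n-o(n)}$. For every fixed $t\ge2$, we obtain an exponential gap of the same kind between $t+1$ terms and arbitrary $t$-term disjunctions. Exactness is essential: $O(r^2\log(1/\varepsilon))$ split cuts reduce the largest violation of a strengthened $r$-term cut to a fraction $\varepsilon\le 1/2$ of its value.

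## 1 Introduction

Let $x_j\ge0$, $j\in J$, be variables, integer for $j\in J_1$. Suppose that every feasible point satisfies

$$\bigvee_{i=1}^r\,(a_ix\ge a_{i0}),\qquad a_{i0}>0, \tag{1}$$

together with the bounds $a_ix\ge b_i$, where $b_i<a_{i0}$. Take integer vectors $m^1,\dots,m^r$, supported on $J_1$, with $\sum_i m^i\ge0$. At a feasible point, either some $m^ix$ is at least 1 or all of them vanish. Hence

$$\bigvee_{i=1}^r\,\big(a_ix+(a_{i0}-b_i)\,m^ix\ge a_{i0}\big) \tag{2}$$

is valid, and so is the disjunctive cut [1]

$$\sum_{j\in J}\max_i\left\{\frac{a_{ij}+(a_{i0}-b_i)m^i_j}{a_{i0}}\right\}x_j\ge1. \tag{3}$$

Choosing the $m^i_j$ to minimize each coefficient is the monoidal strengthening of Balas and Jeroslow [2]. See [16, 19] for recent uses.

Balas and Qualizza [3] noticed that extra terms in (1) give the procedure more freedom. By repeating one term of $(x_k\le0)\vee(x_k\ge1)$ they obtained their lopsided cuts, which in most of their experiments added little to Gomory mixed integer (GMI) cuts.

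Call an affine function of the integer variables an *integral form* if its coefficients and constant term are integers. A *split cut* for a polyhedron $P$ is an inequality that holds on both $P\cap\{v\le0\}$ and $P\cap\{v\ge1\}$, for some integral form $v$. GMI, mixed integer rounding and lift-and-project cuts are split cuts, and so are the lopsided cuts. Indeed, modulo the source row $x_k+\sum_j a_{kj}x_j=a_{k0}$, the right lopsided cut is

$$x_k+\sum_{j\in T}x_j+\sum_{j\in J\setminus T}\frac{\max\{a_{kj},0\}}{a_{k0}}\,x_j\ge1,\qquad T=\{j\in J_1:a_{kj}>a_{k0}\},$$

where $J$ indexes the nonbasic variables. This is a split cut with $v=x_k+\sum_{j\in T}x_j$. The left cut is obtained by complementing $x_k$.

This leaves the question whether weakening can produce anything that split cuts cannot cheaply imitate. To answer it, let $q\ge2$ and $h\ge1$, and divide $n=2hq$ binary variables into blocks $B_1,\dots,B_q$ of size $2h$. Put

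$$z_i=\sum_{j\in B_i}x_j-h+1\quad(i=1,\dots,q),\qquad z_0=q-\sum_{i=1}^qz_i,\qquad K=\binom{2h}{h},$$

and consider

$$\max\{\,y:\ y\le z_0,\ \ y\le z_1,\ \ 2y\le z_i\ (i=2,\dots,q),\ \ y\ge0,\ \ x\in\{0,1\}^n\,\}. \tag{4}$$

The $q+1$ integers $z_0,\dots,z_q$ sum to $q$, so they cannot all be positive, and the optimal value is 0. We show that after $q-1$ terms are added to the dichotomy on one variable, formula (3) produces the cut $y\le0$. We then prove that deriving $y\le0$ by split cuts takes at least $K^{q-1}$ cuts. More generally, with cuts from $t$-term disjunctions, $2\le t\le q$, and branching on variables, the smallest proof has size $\Theta(K^{q+1-t})$.

If the $z_i$ are treated as general integer variables, (4) is essentially the example of Cook, Kannan and Schrijver [7] and its extension by Li and Richard [17]. These have infinite split rank, and the same holds for $(q-1)$-branch split cuts [11]. We use their idea that suitable fractional points survive every cut at positive height. For mixed 0-1 programs, however, the rank is at most $n$, a bound attained in [8], and the issue becomes the number of cuts.

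Dash [10] proved exponential lower bounds on the length of split cut proofs by monotone interpolation. Exponential bounds for compact mixed 0-1 programs appear in [9, 14], on instances that are also hard for branching on general splits. Program (4), in contrast, is solved by one closed form cut, or by a tree with $q+1$ leaves that branches on the $z_i$. To our knowledge this is the first exponential separation of split cuts from split branching for mixed 0-1 programs. The corresponding comparison for pure 0-1 programs, raised in [4], is not settled here.

Section 2 characterizes the cuts obtainable by adding terms and derives the cut for (4). Section 3 proves the lower bound, and Section 4 establishes the limits of the gain.

## 2 Monoidal cuts

Let $P\subseteq\mathbb R^J_+$ be a rational polyhedron and let $x_k$ be a binary variable. We count the complements $\bar x_j=1-x_j$ of the binary variables among the integer variables. Start from $(x_k\ge1)\vee(\bar x_k\ge1)$, with lower bounds 0. Add any $r-2$ terms whose lower bounds are valid for $P$, and form (2). An inequality that holds on the intersection of $P$ with each term of (2) will be called an *$r$-term monoidal cut*. The cut (3) is an example.

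**Theorem 2.1.** *Let $r\ge2$. An inequality is an $r$-term monoidal cut for $P$ if and only if there are integral forms $v_1,\dots,v_r$ with $v_1+\dots+v_r\equiv1$ such that it holds on $P\cap\{v_i\ge1\}$ for every $i$.*

*Proof.* Given (2), put $v_1=x_k+m^1x$, $v_2=\bar x_k+m^2x$, and $v_i=m^ix$ for $i\ge3$. By the lower bounds, $P\cap\{v_i\ge1\}$ lies in the $i$-th term of (2). Also $\sum_iv_i\ge1$ on $P$. Replacing $v_r$ by $1-\sum_{i<r}v_i$ therefore only shrinks $P\cap\{v_r\ge1\}$, and it makes the sum identically 1.

Conversely, given the forms, replace each constant term $c$ by $c(x_k+\bar x_k)$. Their values on $P$ do not change, and their sum becomes $x_k+\bar x_k$. Add $r-2$ copies of the term $0\ge1$, with lower bound 0. Take $m^1x=v_1-x_k$, $m^2x=v_2-\bar x_k$, and $m^ix=v_i$ for $i\ge3$. Then $\sum_im^i=0$, and (2) is $\bigvee_i(v_i\ge1)$. □

Thus the 2-term monoidal cuts are exactly the split cuts. If the number of terms is unrestricted, we obtain a mixed integer counterpart of the Chvátal–Gomory verification scheme of Dey and Pokutta [13].

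**Corollary 2.2.** *Let $R$ be the set of points of $P$ that violate a given inequality. The inequality is a monoidal cut if and only if there are integral forms $u_1,\dots,u_s$, each less than 1 throughout $R$, such that the system $u_1\le0,\dots,u_s\le0$ has no real solution.*

*Proof.* The forms of Theorem 2.1 have this property. Conversely, Farkas' lemma gives nonnegative integers $w_i$ with $\sum_iw_iu_i\equiv c$, where $c$ is a positive integer. Apply the theorem to $w_i$ copies of each $u_i$, together with the constant form $1-c$. □

The number of copies of a term thus plays the role of a Farkas multiplier.

**Corollary 2.3.** *Let $A$ be totally unimodular, let $b$ and $d\ge0$ be rational, and suppose that $\max\{y:Ax+dy\le b,\ y\ge0,\ x\in\{0,1\}^n\}$ has a finite optimum $y^*$. Then $y\le y^*$ is a monoidal cut for the linear relaxation.*

*Proof.* Put $\beta_i=\lceil b_i-d_iy^*\rceil-1$ if $d_i>0$, and $\beta_i=\lfloor b_i\rfloor$ otherwise. The forms $A_ix-\beta_i$, $-x_j$ and $x_j-1$ are less than 1 at every point of the relaxation with $y>y^*$. If $Ax\le\beta$, $0\le x\le1$ had a solution, it would have a binary one, and that solution would admit a value $y>y^*$. Now apply Corollary 2.2. □

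Program (4) is of this type. Moreover, its cut can be read from a simplex tableau.

**Example.** Let $s_0=z_0-y$, $s_1=z_1-y$ and $s_i=z_i-2y$ for $i\ge2$ be the slacks in (4). Choose $k\in B_1$, a set $H_1\subseteq B_1\setminus\{k\}$ of size $h-1$, and sets $H_i\subseteq B_i$ of size $h$ for $i\ge2$. Take as nonbasic $s_0$, $s_1$, the $\bar x_j$ with $j\in\bigcup_iH_i$, and the remaining $x_j$ with $j\ne k$. Write

$$u_i=\sum_{j\in B_i\setminus H_i,\ j\ne k}x_j-\sum_{j\in H_i}\bar x_j,\qquad U=u_2+\dots+u_q.$$

Then $z_1=x_k+u_1$ and $z_i=1+u_i$ for $i\ge2$. The tableau contains the rows

$$\begin{aligned}2y&=1-(U+s_0+s_1),\\ 2x_k&=1-(2u_1+U+s_0-s_1),\\ s_i&=u_i+U+s_0+s_1\qquad(i\ge2).\end{aligned}$$

The basic solution has $x_k=y=1/2$. It is optimal for the relaxation, because the $q+1$ constraints add up to $2qy\le q$.

To the dichotomy on $x_k$, add the terms $s_i\ge1$ for $i=2,\dots,q$. Every term has right-hand side 1, and the remaining data are as follows.

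| Term | $a_ix$ | $b_i$ | $m^ix$ | Left-hand side in (2) |
|---|---|---|---|---|
| $x_k\le0$ | $2u_1+U+s_0-s_1$ | $-1$ | $-u_1$ | $U+s_0-s_1$ |
| $x_k\ge1$ | $-2u_1-U-s_0+s_1$ | $-1$ | $u_1+U$ | $U-s_0+s_1$ |
| $s_i\ge1$ | $u_i+U+s_0+s_1$ | $0$ | $-u_i$ | $U+s_0+s_1$ |

The forms $m^ix$ sum to zero. Each integer variable ends with the same coefficient in all terms, so no other admissible choice lowers the maximum. The Balas–Jeroslow formula (3) therefore gives

$$U+s_0+s_1\ge1,$$

which is $y\le0$. The GMI cut from the row of $x_k$ differs from this by having $+1$ in place of every $-1$. No entry of that row exceeds 1 in absolute value, so the lopsided cuts do not improve on the GMI cut.

## 3 The exponential gap

Let $Z=\{x\in\{0,1\}^n:z_0,\dots,z_q\ge0\}$, so that the feasible set of (4) is $Z\times\{0\}$.

A *proof* consists of a finite sequence of cuts and a list of faces of $[0,1]^n$, called *leaves*, that cover $\{0,1\}^n$. Each cut $g$ is attached to a face $C_g$ of the cube, and the original constraints are attached to the whole cube. The cut $g$ is derived from the polyhedron $Q_g$ defined by $x\in C_g$ and all earlier inequalities attached to faces containing $C_g$. For each leaf $C$, the condition $x\in C$ and the inequalities attached to faces containing $C$ must imply $y\le0$.

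The *size* of a proof is the number of cuts plus the number of leaves. This model includes branch-and-cut with branching on variables. A proof is *pure* if the only face it uses is the whole cube.

We allow two kinds of cuts, with no restriction on their coefficients.

* The cut $g$ has *order $t$* if the points of $(Z\cap C_g)\times\mathbb R$ that violate it can be covered by at most $t$ convex sets disjoint from $Q_g$.
* The cut $g$ is a *$(t-1)$-dimensional lattice cut* [12] if there are $t-1$ integral forms such that $g$ holds at every point of $Q_g$ where all of them are integer.

The first kind includes every cut from a disjunction of $t$ convex sets covering $\{0,1\}^n\times\mathbb R$: intersect each term with the open halfspace that is cut off. In particular, split cuts have order 2 and $t$-term monoidal cuts have order $t$. It also includes every cut implied by $x\in\{0,1\}^n$ and $t$ inequalities valid for $Q_g$. The second kind includes the $(t-1)$-branch split cuts, whose disjunctions have up to $2^{t-1}$ terms.

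By induction, every cut $g$ of either kind holds on $(Z\cap C_g)\times\{0\}$. We call an inequality an *upper bound* if it can be scaled to $y\le\ell(x)$ with $\ell$ affine, and we write $\ell_j$ for the coefficient of $x_j$. An upper bound attached to $C$ has $\ell\ge0$ on $Z\cap C$.

**Lemma 3.1.** *Let $Q$ be a polyhedron containing $(w,0)$, and let $\mu\ge0$. If $(w,\eta)\notin Q$ for values $\eta>\mu$ arbitrarily close to $\mu$, then some upper bound in the description of $Q$ has $0\le\ell(w)\le\mu$.*

*Proof.* One of the finitely many inequalities is violated for a sequence of such $\eta$ tending to $\mu$. It holds at $(w,0)$, so it is an upper bound with the stated property. □

**Theorem 3.2.** *Let $2\le t\le q$. Every proof of $y\le0$ for (4) that uses cuts of order $t$ and $(t-1)$-dimensional lattice cuts has size at least $K^{q+1-t}$. If the proof is pure, it has at least $K^{q+1-t}$ cuts. With either kind of cut, there is a proof of size at most $4K^{q+1-t}$.*

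*Proof.* Call $p\in\{0,1\}^n$ *balanced* if it has exactly $h$ ones in each block. There are $K^q$ balanced points, and they have $z_0=0$ and $z_1=\dots=z_q=1$. Two operations on a balanced point give a point of $Z$:

* (a) deleting at most one 1 from each block;
* (b) moving a single 1 to any position that holds a 0.

We charge each balanced point to a cut or a leaf, so that none receives more than $K^{t-1}$ points.

Let $g$ be an upper bound $y\le\ell(x)$ and let $p$ be balanced. Say that $g$ is *tight* at $p$ if $p\in C_g$ and $\ell(p)=0$. In that case call a block *free* for $(g,p)$ if it contains an index $j$, not fixed in $C_g$, with $p_j=1$ and $\ell_j=0$. The only original upper bound tight at $p$ is $y\le z_0$, and it has no free block.

*Step 1. An upper bound $g$ is tight, with between $1$ and $t-1$ free blocks, at no more than $K^{t-1}$ balanced points.*

Let $N$ consist of the indices fixed to 1 in $C_g$ and the unfixed indices $l$ with $\ell_l<0$. This set depends only on $g$. Let $p$ be a point as in the claim, and let $j$ witness a free block.

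If $l$ is unfixed and $p_l=0$, then (b) gives $0\le\ell(p-e_j+e_l)=\ell_l$. If $l$ is unfixed and $p_l=1$, then (a) gives $0\le\ell(p-e_l)=-\ell_l$. Thus $N$ is contained in the support of $p$, and every other index in the support is unfixed and has coefficient zero.

It follows that $B_i$ is free exactly when $|N\cap B_i|<h$. On every other block, the support of $p$ is $N\cap B_i$. So $g$ determines $p$ outside a fixed set of at most $t-1$ blocks, which proves the claim.

*Step 2. Every balanced point $p$ either lies in a leaf containing at most $K^{t-1}$ balanced points, or has a tight upper bound with at least $t$ free blocks.*

Let $C$ be a leaf containing $p$. Suppose that fewer than $t$ blocks contain a 1 of $p$ that is unfixed in $C$. Then $C$ fixes $h$ ones in each of at least $q+1-t$ blocks, so it contains at most $K^{t-1}$ balanced points. In this case we charge $p$ to $C$. This case does not occur in a pure proof.

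Otherwise choose unfixed ones $j_1,\dots,j_t$ of $p$ in distinct blocks. By (a), the $2^t$ points obtained by deleting a subset of them lie in $Z\cap C$. Let $w$ be their average. The inequalities at the leaf imply $y\le0$, so Lemma 3.1 gives an upper bound among them with $\ell(w)=0$. Since $\ell$ is nonnegative at the $2^t$ points, it vanishes at all of them. Hence this upper bound is tight at $p$ and has at least $t$ free blocks.

*Step 3. If some upper bound is tight at $p$ with at least $t$ free blocks, then some cut is tight at $p$ with between $1$ and $t-1$ free blocks.*

Let $g$ be the earliest upper bound that is tight at $p$ with at least $t$ free blocks. It is a cut. Let $j_1,\dots,j_t$ witness $t$ of these blocks, and put

$$p(\lambda)=p-\sum_{i=1}^t\lambda_ie_{j_i},\qquad\lambda\in[0,1]^t.$$

The vertices of this cube lie in $Z\cap C_g$. Therefore $(p(\lambda),0)\in Q_g$, while $(p(\lambda),\eta)$ violates $g$ for every $\eta>0$. We claim that there is a $\lambda$ with

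$$\lambda\in[0,1)^t\setminus\{0\},\qquad(p(\lambda),\eta)\notin Q_g\ \text{ for arbitrarily small }\eta>0. \tag{5}$$

Suppose that $g$ has order $t$. For each $\eta>0$, two of the $t+1$ points $(p,\eta),(p-e_{j_1},\eta),\dots,(p-e_{j_t},\eta)$ lie in the same covering set, so their midpoint is outside $Q_g$. One pair occurs for arbitrarily small $\eta$, and its midpoint gives (5).

Suppose instead that $g$ is a lattice cut. As functions of $\lambda$, the $t-1$ forms have linear parts given by an integer matrix with $t-1$ rows and $t$ columns. Take a nonzero vector in its kernel, scale it so that one coordinate is $1/2$, and let $\lambda$ be its vector of fractional parts. All the forms are integer at $p(\lambda)$. Since $(p(\lambda),\eta)$ violates $g$, it is outside $Q_g$, and (5) holds again.

By (5) and Lemma 3.1, there is an earlier upper bound $g'$, say $y\le\ell'(x)$, with $C_{g'}\supseteq C_g$ and $\ell'(p(\lambda))=0$. Write $p(\lambda)$ as the convex combination of the vertices $p-\sum_{i\in S}e_{j_i}$ with weights $\prod_{i\in S}\lambda_i\prod_{i\notin S}(1-\lambda_i)$. The weight of $p$ is positive. So is the weight of $p-e_{j_i}$ for any $i$ with $\lambda_i>0$.

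As $\ell'$ is nonnegative at all these vertices, it vanishes at $p$ and at $p-e_{j_i}$. Thus $g'$ is tight at $p$ with at least one free block, and in particular it is a cut. By the choice of $g$, it has at most $t-1$ free blocks. We charge $p$ to $g'$.

All $K^q$ balanced points have now been charged, and both lower bounds follow.

*The upper bound.* Branch on the variables of one block until $h$ of them are fixed to 1, or $h+1$ are fixed to 0. There are $K$ nodes of the first type, at which $z_i\ge1$. There are $\binom{2h}{h-1}<K$ nodes of the second type, at which $z_i\le0$, and these are leaves.

Continue from the nodes of the first type until $q+1-t$ blocks have been treated. This produces at most $2K^{q+1-t}$ leaves and exactly $K^{q+1-t}$ open nodes. At an open node, use the disjunction stating that one of the remaining $t-1$ forms $z_i$ is at most 0, or all of them are at least 1. The last term forces $z_0\le0$. So $y\le0$ is a cut of both kinds, and each open node costs one cut and one leaf. □

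**Corollary 3.3.** *One cut (3), obtained by adding $q-1$ terms, proves $y\le0$ for (4). Without it, the following lower bounds on the size of an exact proof hold, even with branching on variables.*

1. *For $q=2$, split cuts require size at least $2^{n/2}/\sqrt n$. Here (4) has three constraints besides bounds, and one term is added.*
2. *For $h=q$, split cuts require size $2^{n-O(\sqrt n\log n)}$.*
3. *For $q=t\ge2$, cuts of order $t$ require size at least $2^{n/t}/\sqrt n$, while the monoidal cut has $t+1$ terms.*
4. *For $h=1$, the $\lfloor n/4\rfloor$-branch split cuts require size at least $2^{n/4}$.*

*Proof.* For the first three statements, use $K\ge4^h/(2\sqrt h)$ in Theorem 3.2. For the last, take $K=2$, $q=n/2$ and $t=\lfloor n/4\rfloor+1$. □

Complete enumeration has $2^n$ leaves, so the exponent in the second statement is asymptotically the largest possible.

## 4 Practical considerations

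Theorem 3.2 concerns exact proofs for a program with a continuous variable. Three questions bear on its interpretation.

1. Does the gap survive if a tolerance is allowed, or if all variables are integer?
2. How does the number of split cuts depend on the tolerance?
3. Can monoidal cuts efficiently replace every disjunction with few terms?

The first answer is no, even if terms are repeated exponentially often. Split cuts are known to converge in the limit [18], and the number of rounds is polynomial for pure integer programs [6]. The next theorem counts individual cuts. Its halving of multipliers follows the scaling idea of [15].

**Theorem 4.1.** *Let $v_1,\dots,v_s$ be integral forms with $\sum_iw_iv_i\ge1$ on a polyhedron $P$, where the $w_i$ are positive integers less than $2^\nu$. Let $\varphi$ be affine, with $\varphi\le0$ on every $P\cap\{v_i\ge1\}$ and $\varphi\le L$ on $P$, where $L>0$. For $0<\varepsilon<1$, the inequality $\varphi\le\varepsilon L$ can be derived with at most*

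$$(s+\nu)\,\big\lceil(2s\nu+2)\ln(1/\varepsilon)\big\rceil$$

*split cuts. If $\varphi$ is an integral form and $\varepsilon L<1$, one more split cut gives $\varphi\le0$.*

*Proof.* Put $\theta=1-\varphi/L$, which is nonnegative on $P$. It suffices to derive $\theta\ge1/(2s\nu+2)$ with $s+\nu$ cuts, since the argument can then be repeated with the new polyhedron and the smaller bound. We may assume that $\theta<1$ somewhere on $P$.

If $P\cap\{v_i\ge1\}$ is empty, then $v_i\le2\theta$ is a split cut. Otherwise Farkas' lemma gives $\delta_i>0$ with $\theta-1\ge\delta_i(v_i-1)$ on $P$. If $\delta_i\ge1/2$, then $v_i\le2\theta$ holds for both $v_i\le0$ and $v_i\ge1$, so it is again a split cut. Add all these cuts, and let $I$ be their index set.

For $i\notin I$ we have $\delta_i<1/2$, and hence $v_i\le(\theta-1/2)/\delta_i$. Substitute these bounds in $\sum_iw_iv_i\ge1$ and use $\theta\ge0$. We obtain

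$$\sum_{i\in I}\alpha_iv_i\ge\beta(1-c\theta),\qquad\beta\ge1, \tag{6}$$

with $\alpha_i=w_i$, $c=2$ and $\beta=1+\sum_{i\notin I}w_i/(2\delta_i)$.

Given any inequality (6) with nonnegative integers $\alpha_i$, put $V=\sum_{i\in I}\lfloor\alpha_i/2\rfloor v_i$ and $c'=c+2s$. The forms with odd $\alpha_i$ sum to at most $2s\theta\le2s\beta\theta$. Therefore

$$V\ge(\beta/2)(1-c'\theta).$$

If $\beta\ge2$, this again has the form (6). If $\beta<2$, then $V\ge1-c'\theta$ is a split cut. It is clear for $V\ge1$, and for $V\le0$ we have $1-c'\theta\le2V/\beta\le V$.

So at most one cut halves the multipliers, rounding down, and increases $c$ by $2s$. After $\nu$ steps the multipliers vanish, and (6) gives $\theta\ge1/(2s\nu+2)$.

For the last assertion, note that the side $\varphi\ge1$ of the split on $\varphi$ is empty. □

By Theorem 2.1, this applies to every $r$-term monoidal cut whose violation is bounded on $P$, with $s=r$ and $\nu=1$. The next result answers the second question: the logarithm is necessary until the number of cuts becomes exponential.

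**Proposition 4.2.** *Every pure derivation of $y\le\varepsilon$ for (4) by cuts of order 2, where $\varepsilon>0$, has at least $\min\{K^{q-1}/q,\ \log_4(1/(8\varepsilon))\}$ cuts.*

*Proof.* Say that an upper bound *singles out* a balanced point $p$ if, within each of at least $q-1$ blocks, its coefficients on the ones of $p$ are all strictly smaller than those on the zeros. It singles out at most $qK$ points, and the original constraints single out none. If there are $S<K^{q-1}/q$ cuts, we can thus fix a balanced $p$ that is never singled out.

For an upper bound $g$, let $\mu(g)$ be the minimum of $\max\{\ell(p),\ell(p-e_j),\ell(p-e_{j'})\}$ over ones $j,j'$ of $p$ in distinct blocks. The original upper bounds have $\mu\ge1/2$. Append $y\le\varepsilon$ as a last cut, which has $\mu=\varepsilon$.

Let $g$ be a cut that is an upper bound, with $\mu=\mu(g)$ attained at $j,j'$. At any height above $\mu$, the three points $p,\ p-e_j,\ p-e_{j'}$ violate $g$. By the midpoint argument of Step 3 and Lemma 3.1, some earlier upper bound $g'$ has $\ell'\le\mu$ at the midpoint of two of them.

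The function $\ell'$ is nonnegative at the three points. Also $\ell'(p)\le\ell'(p-e_j)+\ell'(p-e_{j'})$, because $p-e_j-e_{j'}\in Z$. After exchanging $j$ and $j'$ if necessary, both $\ell'(p)$ and $\ell'(p-e_j)$ are therefore at most $2\mu$.

Operation (b) now gives $\ell'_l\ge-2\mu$ at every zero $l$ of $p$. Since $p$ is not singled out, there is a 1 of $p$, at an index $j''$ outside the block of $j$, with $\ell'_{j''}\ge-2\mu$. Hence $\ell'(p-e_{j''})\le4\mu$, and $\mu(g')\le4\mu(g)$.

Going back at most $S+1$ times reaches an original constraint. So $1/2\le4^{S+1}\varepsilon$, as required. □

The third answer is also no. Divide $n=18h$ binary variables into three blocks $B_1,B_2,B_3$ of size $6h$. Put $f_i=\sum_{j\in B_i}x_j-3h$, and consider

$$\max\{\,y:\ y\le f_i+f_j\le2-y\ \ (1\le i<j\le3),\ \ y\ge0,\ \ x\in\{0,1\}^n\,\}. \tag{7}$$

Two of the three integers $f_i$ are at most 0, or two are at least 1. Thus $y\le0$ is a single 3-branch split cut.

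**Theorem 4.3.** *Every pure derivation of $y\le0$ for (7) by monoidal cuts, with any numbers of terms, has at least $(3/2)^{n/18}$ cuts.*

*Proof.* Let $Z$ now denote the set of feasible binary vectors of (7). It contains the set $Z_0$ of binary points with $f\in\{0,1\}^3$. Call an upper bound *active* if $\ell$ vanishes on a square face of the cube whose vertices lie in $Z_0$.

We first show that an active $\ell$ is nonnegative on the whole cube. The two variables of the square lie in distinct blocks, say $B_1$ and $B_2$, and have coefficient zero. Every other variable can be flipped at a suitable vertex of the square without leaving $Z$. For $B_1$ and $B_2$ one can stay in $Z_0$. For $B_3$, use also that $f=(1,1,-1)$ and $f=(0,0,2)$ are feasible. No flip decreases $\ell$, so $\ell\ge0$ on the cube, and its zero set there is a face $F(\ell)$. In particular, no original constraint is active.

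Suppose there are fewer than $(3/2)^h$ cuts. We apply a random restriction, as in lower bounds for resolution [5]. Divide each block into $2h$ triples. Independently and uniformly in each triple, set one variable to 0, set another to 1, and leave the third free. This defines a face $D$.

A face that fixes variables in at least $h$ triples meets $D$ with probability at most $(2/3)^h$. We can therefore choose $D$ so that every active $F(\ell)$ meeting $D$ fixes variables in fewer than $h$ triples.

Append $y\le0$ as a last cut. It is active, and its face is the whole cube. Let $g$ be the earliest active cut whose face $F$ meets $D$. In each block, $F\cap D$ fixes at most $3h-1$ ones and at most $3h-1$ zeros. It therefore contains a three-dimensional face $G$ with $3h$ ones, $3h-1$ zeros and one free variable in each block. The vertices of $G$ lie in $Z_0$.

Let $c$ be the center of a facet of $G$. Then $(c,\eta)\in Q_g$ for some $\eta>0$. Otherwise Lemma 3.1 would give an earlier upper bound vanishing at $c$, and hence on that facet. This bound would be active and its face would meet $D$, contrary to the choice of $g$.

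The point $(c,\eta)$ violates $g$. So the forms $v_i$ that Theorem 2.1 associates with $g$ are less than 1 at all six facet centers. Let $o$ be the center of $G$. If $v_i$ is constant on $G$, then $v_i(o)$ is an integer less than 1. If not, $v_i$ is at least $v_i(o)+1/2$ at some facet center, so $v_i(o)$ is a multiple of $1/2$ less than $1/2$. In both cases $v_i(o)\le0$, which contradicts $\sum_iv_i\equiv1$. □

## 5 Conclusions

Adding terms to the dichotomy on a binary variable and then strengthening gives exactly the cuts from disjunctions $\bigvee_i(v_i\ge1)$ in which the integral forms $v_i$ sum to 1. For exact proofs of optimality in mixed 0-1 programs, each additional term can bring an exponential saving. A single cut of this kind can replace a number of split cuts close to that of complete enumeration.

The saving over split cuts becomes polynomial when a tolerance is allowed or all variables are integer, and there are programs on which monoidal cuts themselves are exponentially slow. All these are worst-case results, and we have made no computational experiments. The terms added in the Example come from the slacks of other tableau rows, which suggests where a practical selection rule might look for them.

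## References

[1] E. Balas, Disjunctive programming, Annals of Discrete Mathematics 5, 3-51 (1979)

[2] E. Balas, R. G. Jeroslow, Strengthening cuts for mixed integer programs, European Journal of Operational Research 4, 224-234 (1980)

[3] E. Balas, A. Qualizza, Stronger cuts from weaker disjunctions, manuscript (2010)

[4] A. Basu, M. Conforti, M. Di Summa, H. Jiang, Complexity of branch-and-bound and cutting planes in mixed-integer optimization, arXiv:2003.05023 (2020)

[5] P. Beame, T. Pitassi, Simplified and improved resolution lower bounds, Proceedings of FOCS, 274-282 (1996)

[6] A. Bhardwaj, V. Narayanan, A polynomial bound on split rank, arXiv:2611.16231 (2026)

[7] W. Cook, R. Kannan, A. Schrijver, Chvátal closures for mixed integer programming problems, Mathematical Programming 47, 155-174 (1990)

[8] G. Cornuéjols, Y. Li, On the rank of mixed 0,1 polyhedra, Mathematical Programming 91, 391-397 (2002)

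[9] D. Dadush, S. Tiwari, On the complexity of branching proofs, arXiv:2006.04124 (2020)

[10] S. Dash, On the complexity of cutting-plane proofs using split cuts, Operations Research Letters 38, 109-114 (2010)

[11] S. Dash, O. Günlük, On t-branch split cuts for mixed-integer programs, Mathematical Programming 141, 591-599 (2013)

[12] S. Dash, O. Günlük, D. A. Morán R., Lattice closures of polyhedra, Mathematical Programming 181, 119-147 (2020)

[13] S. S. Dey, S. Pokutta, Design and verify: a new scheme for generating cutting-planes, Mathematical Programming 145, 199-222 (2014)

[14] S. S. Dey, P. Shah, Lower bound on size of branch-and-bound trees for solving lot-sizing problem, arXiv:2112.03965 (2021)

[15] F. Eisenbrand, A. S. Schulz, Bounds on the Chvátal rank of polytopes in the 0/1-cube, Combinatorica 23, 245-261 (2003)

[16] A. M. Kazachkov, E. Balas, Monoidal strengthening of simple V-polyhedral disjunctive cuts, arXiv:2303.00237 (2023)

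[17] Y. Li, J.-P. P. Richard, Cook, Kannan and Schrijver's example revisited, Discrete Optimization 5, 724-734 (2008)

[18] J. H. Owen, S. Mehrotra, A disjunctive cutting plane procedure for general mixed-integer linear programs, Mathematical Programming 89, 437-448 (2001)

[19] F. Serrano, Intersection cuts for factorable MINLP, arXiv:1812.03073 (2018)
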